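# AN ELEMENTARY PROOF OF CHEN'S GAMMA-MINIMAX THEOREM FOR A MULTIVARIATE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate normal mean is estimated under a positive definite quadratic loss, the covariance matrix being known and non-singular. The set Γ of priors, assumed non-empty, is given by a closed convex restriction on the first moments and an upper bound on the matrix of second moments. Chen (1991) showed that a certain variational inequality has exactly one solution, which yields a least favourable normal prior and the almost everywhere unique Γ-minimax estimator. A short, self-contained proof is given here. One quadratic identity shows that the solution is the minimum point of an explicit ratio of two quadratic functions, and this settles existence and uniqueness together. No fixed point, minimax or duality theorem is used.

## § 1. Introduction

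If only the first two moments of a prior are restricted, it is natural to look for a normal least favourable prior and a linear Γ-minimax estimator. For one dimension and prescribed moments the answer is classical (see [1], Example 4.29, and [6]). Solomon (1972) [9] studied a multivariate problem within the class of linear estimators. Chen (1991) [2] admitted all estimators and an arbitrary closed convex set of prior means. The main result, Theorems 1 and 2 of [2], describes the Γ-minimax estimator through a variational inequality. Its solvability is obtained there from a theorem of Browder and Karamardian, a consequence of Ky Fan's minimax inequality [5]. Uniqueness of the solution requires a second argument, which passes through the statistical game. (The problem is also the subject of [3], which was not available for comparison.)

In this note both theorems are proved under their original hypotheses. The new observation is that the variational inequality is the condition for a minimum of one explicit rational function. Hence the only existence theorem needed is that a continuous function attains its minimum on a compact set, and the same identity gives uniqueness. The block factorization and the expanded matrix formulas of [2] are also avoided, and the Bayes property quoted there is proved.

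Several ideas are borrowed. The saddle point argument for Theorem 1 is the usual one, as in [2]. The plan of choosing a least favourable element first was developed for general games by Verdú and Poor (1984) [10], under convexity and regularity conditions. Nguyen et al. (2023) [8] obtain a saddle point with an affine estimator and a normal prior for Wasserstein neighbourhoods by comparing two convex programs. Neither framework is needed here. Clearing the denominator of a ratio at its optimum is the device of Jagannathan [7] and Dinkelbach [4]. The variation along a segment is familiar from the nearest point theorem and occurs in Lemma 4 of [2].

The second section fixes the notation. In the third section two risk inequalities are derived, and in the fourth section the two theorems are proved. The fifth section, which is not needed for the proof, recovers the other two theorems of [2] and ends with an example.

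## § 2. Notation and a Preliminary Lemma

Throughout, $\Sigma$, $R$ and $M$ are symmetric positive definite $p\times p$ matrices, and $V\subset\mathbf R^p$ is closed and convex. For symmetric matrices, $A\le B$ means that $B-A$ is positive semi-definite.

The observation is $X=\theta+Z$, where $Z\sim N(0,\Sigma)$ is independent of $\theta$. Let $\Delta$ consist of all Borel maps $\delta:\mathbf R^p\to\mathbf R^p$. When $\theta$ has the prior $\pi$, the Bayes risk of $\delta\in\Delta$ is

$$r(\pi,\delta)=\mathrm E\,(\theta-\delta(X))^TR\,(\theta-\delta(X))\in[0,\infty].$$

For priors with finite second moments write $m(\pi)=\mathrm E\,\theta$ and $M(\pi)=\mathrm E\,\theta\theta^T$. The set

$$\Gamma=\{\pi\mid m(\pi)\in V,\ M(\pi)\le M\}$$

is assumed to be non-empty. Its subset defined by $M(\pi)=M$ is denoted by $\tilde\Gamma$. An estimator is *Γ-minimax* if it minimizes $\sup_{\pi\in\Gamma}r(\pi,\delta)$ over $\Delta$. A prior is *least favourable* in Γ if it maximizes $\inf_{\delta\in\Delta}r(\pi,\delta)$ over Γ.

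As covariance matrices are positive semi-definite, the mean of every $\pi\in\Gamma$ lies in

$$V_M=\{m\in V\mid mm^T\le M\}.$$

In particular $V_M\ne\varnothing$. Introduce the positive definite matrices

$$P=(\Sigma+M)^{-1},\qquad Q=P\Sigma R\Sigma P$$

and the functions

$$t(m)=1-m^TPm,\qquad q(m)=m^TQm,\qquad d(m)=t(m)\,Qm+q(m)\,Pm. \tag{1}$$

Then $d(m)=[Pmm^T+t(m)I]\,Qm$, which is the vector defined in Theorem 1 of [2].

**Lemma 1.** *The set $V_M$ is compact and convex. For $a\in V_M$ the matrix $C_a=\Sigma+M-aa^T$ is positive definite, $t(a)>0$, and*

$$C_a^{-1}a=Pa/t(a). \tag{2}$$

*Proof.* The condition $mm^T\le M$ says that $|u^Tm|\le (u^TMu)^{1/2}$ for all $u\in\mathbf R^p$, so it defines a closed, bounded and convex set. Next, $C_a\ge\Sigma$ and

$$C_aPa=(P^{-1}-aa^T)Pa=t(a)\,a.$$

For $a\ne0$ this gives $t(a)\,a^TPa=(Pa)^TC_a(Pa)>0$, while $t(0)=1$. Thus $t(a)>0$, and (2) follows. ∎

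## § 3. Normal Priors and Their Bayes Estimators

For $a\in V_M$ put

$$\pi_a=N(a,\ M-aa^T),\qquad \delta_a(x)=x-\Sigma C_a^{-1}(x-a). \tag{3}$$

These are the priors and estimators of [2]. The prior $\pi_a$ may be singular, and it always belongs to $\tilde\Gamma$. The next lemma describes what happens when one member of the pair $(\pi_a,\delta_a)$ is changed.

**Lemma 2.** *Let $a\in V_M$.*

(i) *If $\delta\in\Delta$ differs from $\delta_a$ on a set of positive Lebesgue measure, then $r(\pi_a,\delta)>r(\pi_a,\delta_a)$.*

(ii) *Every $\pi\in\Gamma$ satisfies*

$$r(\pi,\delta_a)\le r(\pi_a,\delta_a)-2\,t(a)^{-2}\,d(a)^T(m(\pi)-a).$$

*Proof.* Write $C=C_a$. The error of $\delta_a$ is

$$e=\theta-\delta_a(X)=\Sigma C^{-1}(X-a)-Z. \tag{4}$$

(i) Under $\pi_a$ we have $X\sim N(a,C)$. The pair $(e,X)$ is jointly normal, with $\mathrm E\,e=0$ and $\operatorname{Cov}(e,X)=\Sigma C^{-1}C-\Sigma=0$. So $e$ is independent of $X$, and conditioning on $X$ gives

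$$r(\pi_a,\delta)=r(\pi_a,\delta_a)+\mathrm E\,(\delta(X)-\delta_a(X))^TR\,(\delta(X)-\delta_a(X)).$$

The first term on the right is finite. The second is positive, because $X$ has a positive density.

(ii) By (4), $e=\Sigma C^{-1}(\theta-a)+(\Sigma C^{-1}-I)Z$, where $Z$ is centred and independent of $\theta$. With $B=C^{-1}\Sigma R\Sigma C^{-1}$ it follows that

$$r(\pi,\delta_a)=\operatorname{tr}(BM(\pi))-2(Ba)^Tm(\pi)+c,$$

where $c$ does not depend on $\pi$. As $B$ and $M-M(\pi)$ are positive semi-definite, $\operatorname{tr}(BM(\pi))\le\operatorname{tr}(BM)$. Hence

$$r(\pi,\delta_a)-r(\pi_a,\delta_a)\le-2(Ba)^T(m(\pi)-a).$$

Finally, apply $I=PC+Paa^T$ to the vector $Ba$ and use (2):

$$Ba=P\Sigma R\Sigma C^{-1}a+(a^TBa)\,Pa=\frac{Qa}{t(a)}+\frac{q(a)\,Pa}{t(a)^2}=\frac{d(a)}{t(a)^2}.\qquad ∎$$

## § 4. The Characterization of the Γ-Minimax Estimator

Chen's condition on a point $a\in V_M$ is $d(a)^Ta=\inf\{d(a)^Tm\mid m\in V_M\}$, that is,

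$$d(a)^T(m-a)\ge0\quad\text{for all } m\in V_M. \tag{5}$$

According to the first theorem, a solution of (5) solves the estimation problem. According to the second, there is exactly one solution, and it is found by minimizing

$$\varphi(m)=\frac{q(m)}{t(m)}=\frac{m^TQm}{1-m^TPm},\qquad m\in V_M.$$

**Theorem 1.** *Under the assumptions of § 2, let $a\in V_M$ satisfy (5). Then $\delta_a$ is Γ-minimax, every Γ-minimax estimator equals $\delta_a$ Lebesgue almost everywhere, and $\pi_a$ is least favourable in Γ. The same holds with $\tilde\Gamma$ in place of Γ.*

*Proof.* Put $v=r(\pi_a,\delta_a)$. By Lemma 2 and (5),

$$r(\pi,\delta_a)\le v\le r(\pi_a,\delta)\qquad(\pi\in\Gamma,\ \delta\in\Delta),$$

and the second inequality is strict unless $\delta=\delta_a$ almost everywhere. Recall that $\pi_a\in\tilde\Gamma\subset\Gamma$. Over either set of priors, therefore, the supremum of the Bayes risk equals $v$ for $\delta_a$ and exceeds $v$ for every essentially different estimator. Likewise $\inf_\delta r(\pi,\delta)\le v=\inf_\delta r(\pi_a,\delta)$ for all $\pi\in\Gamma$. ∎

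**Theorem 2.** *Under the assumptions of § 2, exactly one point $\tilde m\in V_M$ satisfies (5). It is the unique minimum point of $\varphi$ on $V_M$.*

*Proof.* For $a\in V_M$ put $A=t(a)Q+q(a)P$. This matrix is positive definite by Lemma 1, and $Aa=d(a)$. By (1), the expression $t(a)q(m)-q(a)t(m)$ equals $m^TAm-q(a)$, and it vanishes at $m=a$. So for $m=a+h\in V_M$,

$$t(a)\,t(m)\,[\varphi(m)-\varphi(a)]=m^TAm-a^TAa=2\,d(a)^Th+h^TAh. \tag{6}$$

If $a$ satisfies (5), the right side is positive for $h\neq0$. Then $a$ is the only minimum point of $\varphi$, and so (5) has at most one solution.

Conversely, the continuous function $\varphi$ has a minimum point $a$ on the non-empty compact set $V_M$. If $a+h\in V_M$ and $0<\alpha\le1$, then $a+\alpha h\in V_M$ by convexity, and (6) gives $2\,d(a)^Th+\alpha\,h^TAh\ge0$. Letting $\alpha\to0$ yields (5). ∎

This completes the proof of Chen's result.

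**Remark.** The function $\varphi$ has a statistical meaning. Under $\pi_a$, formula (4) and the independence of $e$ and $X$ give $\operatorname{Cov}(e)=\Sigma-\Sigma C_a^{-1}\Sigma$. Multiplying $I=PC_a+Paa^T$ on the right by $C_a^{-1}$ and using (2) gives the Sherman–Morrison formula $C_a^{-1}=P+Paa^TP/t(a)$. Therefore

$$r(\pi_a,\delta_a)=\operatorname{tr}\big(R(\Sigma-\Sigma P\Sigma)\big)-\varphi(a). \tag{7}$$

For $a=\tilde m$ this is the Γ-minimax risk.

Condition (5) is also necessary for the conclusions of Theorem 1. If $\pi_a$ is least favourable, then $a$ minimizes $\varphi$ by (7), so $a=\tilde m$. If $\delta_a$ is Γ-minimax, then the affine maps $\delta_a$ and $\delta_{\tilde m}$ coincide. Again $a=\tilde m$, since by (3) the only fixed point of $\delta_a$ is $a$.

## § 5. Geometric Consequences and Special Loss Functions

The assumptions of § 2 remain in force. An *outer unit normal* of $V_M$ at $a$ is a unit vector $n$ with $n^T(m-a)\le0$ for all $m\in V_M$. The first corollary contains Theorem 3 and Corollaries 2 and 3 of [2].

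**Corollary 1.** *If $0\in V$, then $\tilde m=0$. If $0\notin V$, then $\tilde m\in\partial V$, and a point $a\in V_M$ equals $\tilde m$ exactly when $n+\mu\,d(a)=0$ for some $\mu>0$ and some outer unit normal $n$ of $V_M$ at $a$.*

*Proof.* The first claim holds because $\varphi\ge0=\varphi(0)$. Let $0\notin V$ and $0<\alpha<1$. The point $m=\alpha\tilde m$ satisfies $mm^T\le M$, $q(m)<q(\tilde m)$ and $t(m)>t(\tilde m)$. By minimality of $\tilde m$ it lies outside $V$, and $\alpha\to1$ gives $\tilde m\in\partial V$. For $a\in V_M$ we have $a^Td(a)=q(a)>0$, so $d(a)\ne0$. Condition (5) then says precisely that $-d(a)/|d(a)|$ is an outer unit normal at $a$. ∎

Theorem 4 of [2] finds $\tilde m$ by minimizing a quadratic form when the loss has a special shape. It is the last assertion of the next corollary. For a general loss only one scalar has to be determined in addition.

**Corollary 2.** *Exactly one number $\lambda\ge0$ satisfies*

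$$\min_{m\in V_M}m^T(Q+\lambda P)m=\lambda. \tag{8}$$

*It equals $\varphi(\tilde m)$, and the minimum in (8) is attained only at $\tilde m$. If $R=\nu\Sigma^{-1}(\Sigma+M)\Sigma^{-1}$ with $\nu>0$, then $\tilde m$ is the unique minimum point of $m^T(\Sigma+M)^{-1}m$ on $V_M$.*

*Proof.* We have $m^T(Q+\lambda P)m-\lambda=t(m)(\varphi(m)-\lambda)$ with $t(m)>0$. So (8) holds exactly when $\lambda=\min\varphi$, and then the two minimum problems have the same solutions. For the special loss, $Q+\lambda P=(\nu+\lambda)P$. ∎

**Example.** Let $p=2$, $\Sigma=M=I$, $R=\operatorname{diag}(2,5)$ and $V=\{m\mid m_1+m_2\ge1\}$. This loss is not of the special shape. Here $P=I/2$ and $Q=R/4$. For $\lambda=1/2$ the form in (8) is $\frac34(m_1^2+2m_2^2)$. Its minimum on $V$ equals $1/2$ and is attained at $(2/3,1/3)^T$, which lies in $V_M$. Hence $\tilde m=(2/3,1/3)^T$, and the Γ-minimax estimator is

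$$\delta_{\tilde m}(x)=\frac1{26}\begin{pmatrix}9&-2\\-2&12\end{pmatrix}x+\frac1{13}\begin{pmatrix}6\\3\end{pmatrix}.$$

By (7) the Γ-minimax risk is $7/2-1/2=3$.
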